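# On-line and Off-line Vector Covering under Arbitrary Monotone Acceptance Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

In vector covering, a list of vectors in $[0,1]^d$ is distributed among bins, and a bin counts if its load is at least one in *all* coordinates. We ask whether "all" is the hardest requirement for an on-line algorithm. To this end, we let a bin count whenever its set of covered coordinates belongs to a given monotone family, called the *rule*.

For the classical rule, the best asymptotic on-line ratio is known to be $\Theta(1/d)$. We prove that for the hardest rule, the best asymptotic ratio of a randomized on-line algorithm against an oblivious adversary is
$$\Theta\left(\frac{\log\log\log d}{d\,(\log\log d)^2}\right)\qquad\text{as } d\to\infty .$$
A single algorithm, which is never told the rule, attains this guarantee for all rules at once. The matching impossibility result holds even for algorithms that know the rule. Off-line, the iterated logarithms disappear: every list has one partition that achieves a $1/(2d)$ fraction of the optimum under every rule, up to an additive $(d+1)/2$.

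**Keywords.** On-line algorithm, competitive analysis, worst case ratio, covering problem, monotone Boolean function.

## 1 Introduction

**Problem statement.** Let $X$ be a list of vectors in $[0,1]^d$, called *items*, that is to be partitioned into bins. For a bin $B$, let $D_i(B)$ be its total load in coordinate $i$, and let $C(B)=\{i \mid D_i(B)\ge 1\}$ be the set of coordinates that it *covers*. A *rule* is a non-empty family $\mathcal F$ of non-empty subsets of $\{1,\dots,d\}$ that is closed under taking supersets. A bin is *accepted* if $C(B)\in\mathcal F$, and we want as many accepted bins as possible.

The rule whose only member is $\{1,\dots,d\}$ gives the vector covering problem of Alon, Azar, Csirik, Epstein, Sevastianov, Vestjens and Woeginger [1]. One of their motivating examples is the division of a monopoly into viable companies. If a company can be viable in several ways, each calling for its own combination of assets, then one arrives at a general rule. How much harder can this make the on-line problem, and does the algorithm have to know the rule?

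**Approximation algorithms.** An on-line algorithm places each item for good before it sees the next one. It may use randomization, and the list is fixed independently of its coins (the adversary is *oblivious*). Write $\mathrm{OPT}_{\mathcal F}(X)$ for the largest possible number of accepted bins, and $A_{\mathcal F}(X)$ for the expected number obtained by algorithm $A$. The *asymptotic worst case ratio* of $A$ under $\mathcal F$ is
$$R_A(\mathcal F)=\lim_{k\to\infty}\ \inf\left\{\frac{A_{\mathcal F}(X)}{\mathrm{OPT}_{\mathcal F}(X)}\ \Big|\ \mathrm{OPT}_{\mathcal F}(X)\ge k\right\}.$$
An algorithm is *universal* if it is not given the rule. We place no restriction on running times.

**Known results.** For $d=1$, the greedy algorithm has ratio $\frac12$ (Assmann, Johnson, Kleitman and Leung [3]). For the classical rule and $d\ge2$, Alon et al. [1] give deterministic on-line algorithms with ratio arbitrarily close to $1/(2d)$. They also show that even randomized algorithms cannot exceed $2/(2d+1)$. Their algorithm happens to be universal, and its analysis yields a ratio close to $1/(2d^2)$ under every rule (Observation 3.1). We know of no better earlier guarantee.

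The closest work on other acceptance conditions is that of Epstein [9]. Her bins come in types that require different sets of coordinates, and the type is fixed when the bin is opened. In that model, the best ratio can be exponentially small in $d$. Lassota, Łukasiewicz and Polak [11] allow general acceptance conditions in exact off-line algorithms.

**New results.** Put
$$\rho(d)=\frac{\log\log\log d}{d\,(\log\log d)^2}.$$

(1) For every sufficiently large $d$, there is a universal randomized on-line algorithm with ratio $\Omega(\rho(d))$ under every rule.

(2) For every sufficiently large $d$, there is a rule under which every randomized on-line algorithm, universal or not, has ratio $O(\rho(d))$.

(3) For every $d$, every list has one partition with at least $\mathrm{OPT}_{\mathcal F}(X)/(2d)-(d+1)/2$ accepted bins under every rule $\mathcal F$. No factor larger than $1/d$ is possible here.

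Result (1) improves the guarantee implicit in [1] by a factor of $d^{1-o(1)}$. Result (2) shows that Result (1) is tight up to a constant factor, and that the classical rule is not the hardest one. Result (3) shows that the additional loss comes from working on-line, and not from serving all rules at once.

**Other related results.** For $0/1$ vectors, the classical rule gives the on-line disjoint set cover problem. There, ratio $\Omega(1/\log^2 d)$ is attainable (Emek, Goldbraikh and Kantor [8]; Bienkowski, Byrka and Jeż [5]), and Chandrasekaran, Chekuri and Zhu [6] extend this to polymatroid bases. From [8] we borrow the idea that each item makes its own random guess at the number of bins. The use of widely separated scales in Section 5 comes from [1].

**Organization of the paper.** After the notation in Section 2, Section 3 explains how to divide the items among coordinates of different magnitudes. Sections 4, 5 and 6 prove Results (1), (2) and (3), and Section 7 lists some questions.

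## 2 Notation

The items are $x^1,x^2,\dots$, and $D_i(t)=x^1_i+\dots+x^t_i$. The symbol $\log$ denotes the logarithm to base two. Constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

The *greedy algorithm* [3] collects numbers from $[0,1]$ in an open set, and closes this set as soon as its sum reaches one. Every closed set has sum in $[1,2)$. Numbers of total $D$ therefore yield more than $(D-1)/2$ closed sets.

Let $\Psi$ be a sum of independent $[0,1]$-valued random variables, and let $\mu>0$ be its mean. Chebyshev's inequality and the bound $\mathrm E\,e^{-\Psi}\le e^{-\mu/2}$ give
$$\Pr[\,|\Psi-\mu|>\mu/2\,]\le 4/\mu,\qquad \Pr[\Psi<1]\le e^{1-\mu/2}\le(4/\mu)^4. \tag{1}$$

We also use the second moment method in the following normalized form; compare [12].

**Observation 2.1** *Let $\mathcal E_1,\dots,\mathcal E_N$ be events with probabilities $\pi_1,\dots,\pi_N>0$, and put*
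$$Y=\frac1N\sum_u \frac{\mathbf 1[\mathcal E_u]}{\pi_u},\qquad \Delta=\frac1{N^2}\sum\frac{\Pr[\mathcal E_u\cap\mathcal E_{u'}]}{\pi_u\pi_{u'}}.$$
*The second sum runs over all ordered pairs $(u,u')$, possibly with $u=u'$, whose events are not independent. Then $\Pr[Y<\frac12]\le4\Delta$.*

**Proof.** The mean of $Y$ is one, and its variance is at most $\Delta$. ■

## 3 An Auxiliary Problem: Dividing the Items among the Scales

We first record what happens when every coordinate receives the same share of the items.

**Observation 3.1** *The algorithm $B(d,\varepsilon)$ of [1] has ratio at least $(1-\varepsilon)/(2d^2)$ under every rule.*

**Proof.** By the proof of Theorem 4.2 in [1], this algorithm covers coordinate $i$ in its first $(1-\varepsilon)D_i(X)/(2d)$ bins, up to an additive term depending on $d$ and $\varepsilon$. Put $q=\max_{S\in\mathcal F}\min_{i\in S}D_i(X)$. Up to the same term, the first $(1-\varepsilon)q/(2d)$ bins are accepted. In any partition, every accepted bin covers a coordinate with $D_i(X)\le q$. Hence $\mathrm{OPT}_{\mathcal F}(X)\le dq$. ■

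The second factor $d$ is lost when many coordinates have similar totals. Such coordinates should pool their shares. For an integer $s$, define
$$n_s(t)=2^{-s}\sum_{i:\,D_i(t)\le2^s}D_i(t),\qquad x^*_s(t)=\max_{i:\,D_i(t)\le 2^s}x^t_i ,$$
where an empty maximum is zero. Thus $n_s(t)$ is a smoothed count of the coordinates whose total is about $2^s$. The definitions immediately give
$$\sum_s n_s(t)\le 2d,\qquad \sum_t x^*_s(t)\le d\,2^s. \tag{2}$$

From now until the end of Section 4, let $P=\lceil\log d\rceil+1$ and $L=\lceil\log P\rceil$. The analysis ignores coordinates with $D_i(X)=0$. For the others, put $s(i)=\lceil\log D_i(X)\rceil$.

**Lemma 3.2** *There are integers $j(i)\in\{1,\dots,P\}$ with the following properties.*

*(a) For every pair $(s,j)$, at most $2^j$ coordinates have $s(i)=s$ and $j(i)=j$.*

*(b) For every $i$, the items $x^t$ with $8n_{s(i)}(t)\ge 2^{j(i)}$ contribute at least $2^{s(i)-2}$ to coordinate $i$.*

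**Proof.** Sort the coordinates with $s(i)=s$ by the first time $t_i$ at which $D_i(t)\ge2^{s-2}$. If $i$ is in position $m$, put $j(i)=\lfloor\log m\rfloor+1$. This gives (a). None of these coordinates ever exceeds $2^s$, so $n_s(t)\ge m/4\ge 2^{j(i)}/8$ for all $t\ge t_i$. The items from time $t_i$ on contribute more than $2^{s-1}-2^{s-2}$ to coordinate $i$. ■

## 4 A Universal On-line Algorithm

**Theorem 4.1** *For every sufficiently large $d$, there are a universal randomized on-line algorithm $A$ and a number $k_0(d)$ such that*
$$A_{\mathcal F}(X)=\Omega(\rho(d))\cdot\mathrm{OPT}_{\mathcal F}(X)$$
*for every rule $\mathcal F$ and every list $X$ with $\mathrm{OPT}_{\mathcal F}(X)\ge k_0(d)$.*

For every integer $a$, the algorithm has a *shelf* of $y_a=\lceil2^{a-19}/d\rceil$ bins. Every bin carries random *labels* $\lambda(r,v)$, indexed by integers $r\ge0$ and $v$. All labels are independent, with $\Pr[\lambda\ge\ell]=2^{-\ell}$ for $\ell=0,1,\dots$. Shelves and labels are generated when they are first needed.

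Item $x^t$ is treated as follows. Where the stated probabilities sum to less than one, the item goes to a garbage bin with the remaining probability. It also goes there if no bin is eligible.

> (S0) Choose the integer $s$ with probability $n_s(t)/(2d)$. Toss a fair coin to decide between (S1) and (S2).
>
> (S1) Independently choose an integer $j\ge1$ with $2^j\le8n_s(t)$, an integer $v$, and an integer $\ell\ge0$, with probabilities
> $$\frac{2^j}{16n_s(t)},\qquad \frac{2^{-|v|/2}}6,\qquad \frac{2^{-\ell/2}}4 .$$
> Among the bins on shelf $s+j-v$ with $\lambda(\lfloor\log j\rfloor,v)\ge\ell$, choose one uniformly and put $x^t$ into it.
>
> (S2) Choose $a\in\{s-2P+1,\dots,s+2P\}$ and $g\in\{0,\dots,4P-1\}$ uniformly and independently. Give $x^t$ the *size* $\theta=2^{-g}x^*_s(t)$ and the *type* $T=\{i\mid x^t_i\ge\theta\}$. The items with the same pair $(a,T)$ are grouped into *parcels* by running the greedy algorithm on their sizes. When a parcel is opened, a uniformly random bin on shelf $a$ is chosen to receive all its items.

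A closed parcel covers every coordinate in its type. We call $(s,j,v,\ell)$, respectively $(s,a,g)$, the *route* of the item. Routes of different items are independent. An available route has probability
$$\frac{2^{j-|v|/2-\ell/2}}{1536\,d}\quad\text{in (S1)},\qquad \frac{n_s(t)}{64\,dP^2}\quad\text{in (S2)}. \tag{3}$$

The plan is to show that (S1) makes a typical bin cover most of the coordinates of many optimal bins. For at least one of these optimal bins, (S2) then supplies the missing coordinates.

Fix $X$, $\mathcal F$, and an optimal partition. Its $k\ge k_0(d)$ accepted bins are called *optimal bins*. The term $o(1)$ refers to $d\to\infty$, uniformly in $X$ and $\mathcal F$, where $k_0(d)$ grows sufficiently fast. Put
$$\nu=KL^2/\log L,$$
with a large constant $K$ to be chosen later. From now on, $a$ is the integer with $2^a\le k/\nu<2^{a+1}$, and $y=y_a\le2^{a-18}/d$. We fix a bin $b$ on shelf $a$ and show that it is accepted with probability $1-o(1)$.

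For every coordinate, define
$$v(i)=s(i)+j(i)-a,\qquad r(i)=\lfloor\log j(i)\rfloor\in\{0,\dots,L\},\qquad w(i)=L\,2^{-r(i)}.$$
We call $w(i)$ the *weight* of $i$ and extend $w$ additively to sets. The *group* $G(r,v)$ consists of the coordinates with $r(i)=r$ and $v(i)=v$.

Let $S=C(B)$ for a uniformly random optimal bin $B$. Coordinate $i$ is covered by at most $2^{s(i)}$ optimal bins. Together with Lemma 3.2(a), this gives
$$\Pr[i\in S]\le\frac{2^{v(i)-j(i)}}\nu,\qquad \mathrm E\,|\{i\in S\mid v(i)=v\}|\le\frac{P2^v}\nu,\qquad \mathrm E\,w(S\cap G(r,v))\le\frac{L2^v}\nu. \tag{4}$$
Finally, put $U=\{i\mid -L\le v(i)\le L\}$ and $U_r=\{i\in U\mid r(i)=r\}$.

**Lemma 4.2** *There is a family $\mathcal B_0$ of $(1-o(1))k$ optimal bins, none of which covers a coordinate with $v(i)<-L$, such that the following holds with probability $1-o(1)$ over the routes. To each $i\in U$ that is covered by a member of $\mathcal B_0$, one can allot at least $y/P^7$ closed parcels of shelf $a$ whose type contains $i$, with no parcel allotted twice.*

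**Proof.** Let $i\in U$ and $s=s(i)$. Call the entry $x^t_i$ *lost* if $n_s(t)<2^{a-s}/P$ or if $x^t_i<x^*_s(t)/d^3$.

Fix $s$. If $t$ is the last time with $n_s(t)<2^{a-s}/P$, then $\sum_{i:s(i)=s}D_i(t)<2^a/P$. This bounds the sum of the lost entries of the first kind. By (2), those of the second kind sum to at most $2^s/d\le2^{a+L}/d\le2^a/P$. Since $a-L-P\le s<a+L$, at most $2P$ values of $s$ occur. All lost entries together therefore sum to at most $4\cdot2^a\le4k/\nu$.

Call an optimal bin *regular* if

- its lost entries sum to at most $\frac12$,
- it covers at most $P^2$ coordinates of $U$, and
- it covers no coordinate with $v(i)<-L$.

By the preceding estimate, (4) and Markov's inequality, only $O(k/\nu)$ optimal bins are not regular. Call $i\in U$ *frequent* if at least $2^{s(i)}/P^2$ regular bins cover it. Lemma 3.2(a) gives $\sum_{i\in U}2^{s(i)}\le P2^{a+L+1}\le4P^2\,2^a$. So only $O(k/\nu)$ regular bins cover a coordinate of $U$ that is not frequent. The other regular bins form $\mathcal B_0$.

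An item *serves* a frequent coordinate $i$ if it belongs to a regular bin that covers $i$, and (S2) sends it to shelf $a$ with a type containing $i$. No item serves more than $P^2$ coordinates.

Let $i$ be frequent and $s=s(i)$. In the regular bins that cover $i$, the entries $x^t_i$ that are not lost sum to at least $2^s/(2P^2)$. For every such positive entry, some available route $(s,a,g)$ has $x^t_i/2<\theta\le x^t_i$. By (3), this route has probability at least $2^{a-s}/(64dP^3)$. Hence the items serving $i$ have expected total size at least $2^{a-8}/(dP^5)$. As $k$ is large, (1) shows that with probability $1-o(1)$ the actual total is at least $2^{a-9}/(dP^5)$ for every frequent $i$.

Assume this, and let $I$ be a non-empty set of frequent coordinates. The items that serve a member of $I$ have total size at least $|I|2^{a-9}/(dP^7)$. Parcels have size less than two, and at most $2^d$ parcels of shelf $a$ are open. So the number of closed parcels whose type meets $I$ is at least
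$$|I|\,2^{a-10}/(dP^7)-2^d\ \ge\ |I|\,\lceil y/P^7\rceil .$$
Hall's theorem provides the allotment. ■

Let $C_1$ be the set of coordinates $i$ that are covered in bin $b$ by the items with routes $(s(i),j(i),v(i),\ell)$, $\ell\ge0$, alone. Call a set $R$ *light* if $R\subseteq U$ and $w(R\cap U_r)\le\frac1{20}$ for every $r$.

**Lemma 4.3** *With probability $1-o(1)$, the set $C(B)\setminus C_1$ is light for at least $k/L$ bins $B\in\mathcal B_0$.*

**Proof.** First expose the routes, and the labels of all bins other than $b$. With probability $1-o(1)$, the following two statements hold for all $0\le\ell\le2P$ and all $i$ with $v=v(i)\ge-L$.

- The items with route $(s(i),j(i),v,\ell)$ contribute at least $2^{a-14+v-|v|/2-\ell/2}/d$ to coordinate $i$.
- At most $2^{1-\ell}y-1$ bins other than $b$ on shelf $a$ have $\lambda(r(i),v)\ge\ell$.

Indeed, by Lemma 3.2(b) and (3), the mean of the first quantity is at least twice the stated bound. The second has mean $2^{-\ell}(y-1)$. There are $O(dP)$ statements, and their means tend to infinity with $k$, so (1) applies.

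Fix such an outcome. The sets $C_1\cap G(r,v)$ are now independent for different groups, since they depend on different labels of $b$ and on the placement of different items. Condition on $b$ having $\lambda(r,v)\ge\ell$, and let $i\in G(r,v)$. Each item with route $(s(i),j(i),v,\ell)$ then enters $b$ independently, with probability at least $2^{\ell-1}/y$. The resulting expected load in coordinate $i$ is at least $2^{3+v-|v|/2+\ell/2}$. By (1),
$$\Pr[\,i\notin C_1\mid\lambda(r,v)\ge\ell\,]\ \le\ \tfrac14\,2^{2|v|-4v}\,4^{-\ell}. \tag{5}$$
For $v\ge0$, the choice $\ell=0$ also gives $\Pr[i\notin C_1]\le\exp(-2^{v/2})$.

Put $v_0=\frac1{10}\log L$, and consider first the groups with $v>v_0$. By (4), the expected weight of $S\setminus C_1$ in these groups is at most
$$(L+1)\sum_{v>v_0}L\,2^v\exp(-2^{v/2})=o(1).$$
Similarly, the expected number of elements of $S\setminus C_1$ with $v(i)>L$ is at most $\sum_{v>L}P2^v\exp(-2^{v/2})=o(1)$. Markov's inequality shows that with probability $1-o(1)$, all but $o(k)$ optimal bins $B$ satisfy:

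(∗) The set $C(B)\setminus C_1$ has no element with $v(i)>L$, and its elements with $v(i)>v_0$ have total weight at most $\frac1{40}$.

Fix such an outcome for these groups.

It remains to treat the groups $G=G(r,v)$ with $-L\le v\le v_0$. Put $\varepsilon_v=2^{-|v|/4}/480$, so that $\sum_v\varepsilon_v<\frac1{40}$. For an optimal bin $B$, let $\mathcal E(B,G)$ be the event $w((C(B)\cap G)\setminus C_1)\le\varepsilon_v$. Put $u=w(C(B)\cap G)/\varepsilon_v$, and call $G$ *heavy* for $B$ if $u>1$. If $G$ is not heavy, then the event is certain. If $G$ is heavy, we claim that
$$\Pr[\mathcal E(B,G)]\ge\frac1{1+\phi},\qquad\text{where }\phi=u\,2^{2|v|-4v}. \tag{6}$$

By (5) and Markov's inequality, this probability is at least $2^{-\ell}(1-\phi4^{-\ell}/4)$ for every $0\le\ell\le2P$. If $\phi\le3$, then $\ell=0$ proves (6). Otherwise, choose $\ell\ge1$ with $2^\ell\le(1+\phi)/2<2^{\ell+1}$. This is allowed because $\phi=O(dL2^{7L})\le d^2$. Now $4^\ell>\phi/2$, so the probability is at least $2^{-\ell-1}$, and (6) follows.

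For $u>1$, we have $\ln(1+\phi)\le\gamma_vu$, where $\gamma_v=4^{-v}$ for $v\ge0$ and $\gamma_v=1+5|v|$ for $v<0$. Let $\mathcal E(B)$ be the intersection of the events $\mathcal E(B,G)$, and let $\pi(B)$ be its probability. For a random optimal bin, independence and (4) yield
$$\mathrm E\,\ln\frac1{\pi(B)}\ \le\ (L+1)\sum_v\frac{\gamma_vL2^v}{\nu\varepsilon_v}\ =\ O(L^2/\nu)\ =\ O\!\left(\frac{\log L}K\right).$$
Choose $K$ so large that, by Markov's inequality, $\pi(B)\ge L^{-1/10}$ for at least three quarters of the optimal bins. Let $\mathcal B_1$ consist of those among them that lie in $\mathcal B_0$ and satisfy (∗). Then $|\mathcal B_1|\ge k/2$.

Apply Observation 2.1 to the events $\mathcal E(B)$ with $B\in\mathcal B_1$. Two of them are independent unless some group is heavy for both bins. By (4), the group $G(r,v)$ is heavy for at most a fraction $2L2^v/(\nu\varepsilon_v)$ of $\mathcal B_1$. Therefore
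$$\Delta\le L^{1/10}(L+1)\sum_{v\le v_0}\left(\frac{2L2^v}{\nu\varepsilon_v}\right)^2=O\!\left(L^{1/10}\cdot L\cdot\frac{\log^2L}{L^2}\cdot L^{1/4}\right)=o(1).$$
With probability $1-o(1)$ we thus have $Y\ge\frac12$. In that case, $\mathcal E(B)$ occurs for at least $\frac12L^{-1/10}|\mathcal B_1|\ge k/L$ bins. For each of them, $C(B)\setminus C_1$ is light. ■

**Proof of Theorem 4.1.** Fix the routes, the labels and the placements in (S1) so that the conclusions of both lemmas hold. The bins of the parcels are still independent and uniform. Let $C_2$ be the set of coordinates that have an allotted parcel in $b$. Coordinates with an allotment belong to $C_2$ independently, each with probability at least
$$1-(1-1/y)^{y/P^7}\ \ge\ P^{-8}\ \ge\ 2^{-8L}.$$

Choose one of the bins $B$ from Lemma 4.3 uniformly, put $R=C(B)\setminus C_1$, and let $R'$ be an independent copy of $R$. All elements of $R$ have an allotment. Since $\nu\ge L$, (4) gives $\Pr[i\in R']\le2^{L-2^r}$ for $i\in U_r$. Since $R$ is light, $|R\cap U_r|\le2^r/(20L)$. In particular, $R$ meets $U_r$ only if $2^r\ge20L$.

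Apply Observation 2.1 to the events $C(B)\setminus C_1\subseteq C_2$. Two of them are independent if $R\cap R'=\emptyset$. Otherwise, let $r$ be the largest index for which $R\cap R'$ meets $U_r$. Then $|R\cap R'|\le2^r/(10L)$, and the corresponding quotient in $\Delta$ is at most $2^{8L|R\cap R'|}\le2^{0.8\cdot2^r}$. It follows that
$$\Delta\ \le\sum_{r:\,2^r\ge20L}2^r\cdot2^{L-2^r}\cdot2^{0.8\cdot2^r}\ \le\sum_{r:\,2^r\ge20L}2^r\,2^{-0.15\cdot2^r}\ =\ o(1).$$

So with probability $1-o(1)$, some optimal bin satisfies $C(B)\subseteq C_1\cup C_2\subseteq C(b)$, and then $b$ is accepted. This holds for every bin $b$ on shelf $a$. Hence $A_{\mathcal F}(X)\ge y/2\ge2^{-21}k/(\nu d)=\Omega(\rho(d))\,k$. ■

## 5 A Lower Bound for On-line Algorithms

We now construct a hard rule. Every item will be useful to many *sites*, which work at very different scales and hence need bins with very different numbers of items. Only one site will matter in the end. The sites are eliminated in stages, and their coordinates are reused by the survivors.

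Let $M=2^m$ be the largest power of two with $7M\le d$, and assume that $m$ is large. Put $h=\lfloor m^{1/8}\rfloor$, and let $Q$ be the power of two with $4m^{4h}\le Q<8m^{4h}$. Note that $\log Q\le m^{1/4}$. Let $\mathcal R$ be the set of integers $r$ with $\sqrt m\le2^r\le m/8$, so that $|\mathcal R|=\Theta(\log m)$. The *stages* are the integers $j$ with $\lfloor\log j\rfloor\in\mathcal R$. They are consecutive and satisfy $\sqrt m\le j<m/4$.

The first lemma provides vectors that cover few coordinates until the average load approaches one.

**Lemma 5.1** *Let $j$ be a stage and $V=\mathbb F_2^{\,j}$. There are vectors $p_x\in[0,1]^V$ for $x\in V$, and a set $Z\subseteq V$ of size $2^j/Q$, with the following properties.*

*(a) The components of every $p_x$ sum to one, and $\sum_xp_x$ is the all-one vector.*

*(b) Every $p_x$ has at most one non-zero component in each translate of $Z$.*

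*(c) If $f:V\to[0,\infty)$ has mean $\bar f\le\frac14$, then at most a fraction $73\bar f/h$ of the components of $\sum_xf(x)p_x$ are $\frac12$ or more.*

**Proof.** For $1\le g\le h$, let $\psi_g$ be the empirical distribution of $m^{2g}$ independent uniform points of $V$, as in Alon and Roichman [2]. By Hoeffding's inequality, the $\psi_g$-average of a fixed non-trivial character exceeds $m^{1/2-g}$ in absolute value with probability at most $2e^{-m/2}$. As $j<m/4$, we can fix the points so that this happens for no such character. Parseval's identity then gives, for every real function $F$ on $V$,
$$\mathrm{Var}(\psi_g*F)\le m^{1-2g}\,\mathrm E F^2. \tag{7}$$
Here $(\psi_g*F)(z)=\sum_x\psi_g(x+z)F(x)$, and moments refer to the uniform distribution on $V$.

Put $\psi=\frac1h\sum_g\psi_g$ and $p_x(z)=\psi(x+z)$. Then (a) holds. The support $\Gamma$ of $\psi$ has $|\Gamma|^2\le Q$. We can therefore choose, one by one, $2^j/Q$ points $z$ whose sets $z+\Gamma$ are pairwise disjoint. This gives (b).

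For (c), we truncate as in Feller's treatment of the St. Petersburg game [10]. For every $g$, split $f=f_g^-+f_g^0+f_g^+$ according to whether the value of $f$ lies in $[0,h^2m^{2g-2}]$, in $(h^2m^{2g-2},h^2m^{2g}]$, or above $h^2m^{2g}$. Put $F^-=\frac1h\sum_g\psi_g*f_g^-$, and define $F^0$ and $F^+$ likewise. Then $\sum_xf(x)p_x=F^-+F^0+F^+$.

- The support of $f_g^+$ has density at most $\bar f/(h^2m^{2g})$. So the support of $F^+$ has density at most $\bar f/h$.
- Since $\sum_gf_g^0\le f$, the mean of $F^0$ is at most $\bar f/h$. So $\Pr[F^0\ge\frac18]\le8\bar f/h$.
- By (7), each $\psi_g*f_g^-$ has variance at most $h^2\bar f/m\le\bar f/h$. The same bound holds for their average $F^-$, whose mean is at most $\frac14$. So $\Pr[F^-\ge\frac38]\le64\bar f/h$.

Outside these three exceptional sets, the sum is less than $\frac12$. ■

**The list.** The sites are the integers $c=1,\dots,M$. Site $c$ has *scale* $W_c=NM^{2c}$, where $N$ is a positive integer that will tend to infinity. Choose a site $c^*$ uniformly at random. Site $c$ is *live* in stage $j$ if $c\equiv c^*\pmod{2^j}$.

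The stages are played in increasing order. The live sites own disjoint sets of coordinates. In the first stage $j$, each of them owns $2^{j+2}$ unused coordinates. A coordinate is *clean* for $c$ if no site $c'\ge c$ has yet worked on it. Stage $j$ consists of $Q$ *rounds* of the following form.

> (Step 1). Every live site selects, by a fixed deterministic procedure, $2^j$ clean coordinates that it owns. It identifies them with $V$ and *works* on them.
>
> (Step 2). For every $x\in V$, we present $W_M/2^j$ copies of the vector that equals $(W_c/W_M)\,p_x$ on the working coordinates of each live site $c$, and zero elsewhere.
>
> (Step 3). A uniformly random $\sigma\in V$ is drawn. Of its working coordinates, every live site keeps those in $Z+\sigma$ and hands the others to the next higher live site. The highest site discards these others instead, and the lowest site receives the same number of unused coordinates.

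If site $c$ stays live in stage $j+1$, it inherits all coordinates of the eliminated site $c-2^j$. If $c\le2^j$, it receives $2^{j+2}$ unused coordinates instead.

Let us check that this process is well defined. Coordinates only move to higher sites, so they are clean when they are received. By induction, every live site owns $2^{j+2}$ coordinates throughout stage $j$, and at least $2^{j+1}$ of them are clean when the stage begins. Each round reduces the number of clean ones by $2^j/Q$. Step 1 is therefore always possible. The total number of coordinates involved is at most $4M+\sum_j(Q+4)2^j\le5M$, and there are at most $mQ\le\sqrt M$ rounds.

In one round of stage $j$, each working coordinate of site $c$ receives load $W_c/2^j$. Let $Z_e$ be the set that $c^*$ keeps in round $e$. These sets are pairwise disjoint, and no site works on $Z_e$ after round $e$.

**The rule.** We make the following further random choices, independently of each other and of everything above. They are nested versions of the tribes function of Ben-Or and Linial [4].

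- For every round $e$, index $Z_e$ by the residues modulo $|Z_e|$, using a uniformly random cyclic shift of a fixed order. Let $z_e(u)$ be the element with index $u\bmod|Z_e|$.
- For every $r\in\mathcal R$, put $J=2^r$ and $\kappa=\lceil6J/\log h\rceil$. Among the $JQ$ rounds of the stages $J,\dots,2J-1$, choose uniformly $\lfloor JQ/\kappa\rfloor$ disjoint sets of size $\kappa$, called *teams*.
- Put $\kappa^*=\lceil\log|\mathcal R|\rceil+1$. Choose uniformly $\lfloor|\mathcal R|/\kappa^*\rfloor$ disjoint subsets of $\mathcal R$ of size $\kappa^*$, called *leagues*.

A set of coordinates *passes test $r$* if it contains $\{z_e(u)\mid e\in\tau\}$ for some team $\tau$ of $r$ and some $u\in\{1,\dots,4^J\}$. Let $\omega$ be the outcome of all our random choices, including $c^*$ and the translations $\sigma$. The rule $\mathcal F_\omega$ consists of the sets that pass all tests of some league.

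To obtain one fixed rule, we reveal $\omega$ at the end of the list. There are at most $M^{5mQ}\le2^M$ outcomes. Take $2M$ new coordinates, and give every $\omega$ its own $M$-element subset $T_\omega$ of them. Define
$$\mathcal F=\{\,C\mid \text{for some }\omega,\ T_\omega\subseteq C\text{ and }C\in\mathcal F_\omega\,\}.$$
This rule does not depend on $N$. The list $X_\omega$ consists of the items of all rounds, followed by equally many copies of the characteristic vector of $T_\omega$.

**Lemma 5.2** *For every $\omega$, we have $\mathrm{OPT}_{\mathcal F}(X_\omega)=\Omega\big(W_{c^*}(\log m)^2/\log\log m\big)$.*

**Proof.** Write $W=W_{c^*}$, and let $e$ be a round of stage $j$. By Lemma 5.1(b), different coordinates of $Z_e$ receive their load in this round from different items. The greedy algorithm thus forms $W/2^{j+1}$ sets covering each $z\in Z_e$. All these sets, over all $z$ and $e$, are disjoint.

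Fix $r$ and $J=2^r$. For each team $\tau$ and each $u\le4^J$, form $W/(2Q4^J)$ unions, every one of which contains one of these sets for each $z_e(u)$ with $e\in\tau$. This number is an integer, since $M^2$ divides $W$. Every element of $Z_e$ occurs for exactly $4^JQ/2^j$ values of $u$, so the supply suffices. We obtain $\lfloor JQ/\kappa\rfloor\,W/(2Q)=\Omega(W\log h)$ disjoint sets of items that pass test $r$.

Each league now yields $\Omega(W\log h)$ bins that pass all its tests. There are $\Omega(\log m/\log\log m)$ leagues, and $\log h=\Theta(\log m)$. Finally, add one of the last items to every bin. ■

Now fix a deterministic on-line algorithm, and consider its bins just after the last round. For a bin $b$, let $H_e(b)$ be the set of coordinates in $Z_e$ to which the items of round $e$ in $b$ contribute at least $\frac12$. Put
$$H(b)=\bigcup_eH_e(b),\qquad \beta_e(b)=\min\{1,\ h\,|H_e(b)|/|Z_e|\}.$$

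**Lemma 5.3** *For every round $e$, we have $\mathrm E\big[\sum_b\beta_e(b)/W_{c^*}\big]\le74/M$.*

**Proof.** Let $e$ belong to stage $j$. Condition on $c^*\bmod2^j$ and on the earlier translations. This determines all items up to the end of round $e$, and hence their placement. The site $c^*$ is still uniform among the $M/2^j$ live sites, and the translation of round $e$ is uniform and independent of it.

Suppose that $b$ receives a fraction $\alpha_b$ of the items of round $e$, and that $c^*=c$. On the working coordinates of $c$, these items have load $\sum_xf(x)p_x$, where $\bar f=\alpha_bW_c/2^j$. The components of this load sum to $\alpha_bW_c$, so $\beta_e(b)=0$ if $\alpha_bW_c<\frac12$. Moreover, the mean of $\beta_e(b)$ over the translation is at most $73\bar f$. This follows from Lemma 5.1(c) if $\bar f\le\frac14$, and it is trivial otherwise.

Now sum $\mathrm E[\beta_e(b)\mid c^*=c]/W_c$ over the live sites. The lowest live site $c_0$ with $\alpha_bW_{c_0}\ge\frac12$, if there is one, contributes at most $73\alpha_b/2^j$. Lower sites contribute nothing. Since $\beta_e(b)\le1$, the higher sites together contribute at most
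$$\frac2{M^2W_{c_0}}\le\frac{4\alpha_b}{M^2}\le\frac{\alpha_b}{2^j}.$$
Multiplying by $2^j/M$ and using $\sum_b\alpha_b=1$ completes the proof. ■

**Lemma 5.4** *Fix $c^*$, all translations, and a bin $b$. Let $\bar\beta_r$ be the average of $\beta_e(b)$ over the rounds of the stages $2^r,\dots,2^{r+1}-1$. Then*
$$\Pr[H(b)\in\mathcal F_\omega]\le\frac{64}{|\mathcal R|}\sum_{r\in\mathcal R}\bar\beta_r .$$

**Proof.** The set $H(b)$ is now fixed, while the cyclic shifts, teams and leagues are still random. We first show that $H(b)$ passes test $r$ with probability at most $32\bar\beta_r$. We may assume $\bar\beta_r\le2^{-5}$. Our parameters satisfy $JQ\le2^{\kappa/4}$, $JQ\le2^J$ and $h^{\kappa/2}\ge2^{3J}$.

Call a round *full* if $\beta_e(b)=1$. At most a fraction $\bar\beta_r$ of the $JQ$ rounds are full. The probability that some team has at least $\kappa/2$ full rounds is therefore at most $JQ\,2^\kappa\bar\beta_r^{\,\kappa/2}\le\bar\beta_r$.

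Now fix teams that all have fewer than $\kappa/2$ full rounds. For a given team $\tau$ and a given $u$, the elements $z_e(u)$ are independent and uniform in their sets $Z_e$. They all lie in $H(b)$ with probability
$$\prod_{e\in\tau}\frac{|H_e(b)|}{|Z_e|}\ \le\ h^{-\kappa/2}\prod_{e\in\tau}\beta_e(b)\ \le\ 2^{-3J}\sum_{e\in\tau}\beta_e(b).$$
The sum over $\tau$ and $u$ is at most $4^J2^{-3J}JQ\,\bar\beta_r\le\bar\beta_r$. This proves the bound for one test.

Finally, condition on the results of all tests, and suppose that a fraction $\alpha$ of them are passed. Some league consists of passed tests with probability at most $\min\{1,|\mathcal R|\alpha^{\kappa^*}\}\le2\alpha$. Taking expectations proves the lemma. ■

It remains to account for the load that the sets $Z_e$ received before $c^*$ worked on them. Such load comes only from the work of sites below $c^*$. Summed over all rounds and all coordinates, the work of these sites amounts to at most $2\sqrt M\,W_{c^*}/M^2$. So at most $W_{c^*}/M$ bins receive $\frac12$ or more of it. Every other bin satisfies $C(b)\cap Z_e\subseteq H_e(b)$ for all $e$.

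The final items affect only $T_\omega$, and this set contains no other $T_{\omega'}$. Apart from the exceptional bins, a bin can therefore be accepted only if $H(b)\in\mathcal F_\omega$. Lemmas 5.3 and 5.4 give $\mathrm E[A_{\mathcal F}(X_\omega)/W_{c^*}]=O(1/M)$. With Lemma 5.2, we conclude that
$$\mathrm E\left[\frac{A_{\mathcal F}(X_\omega)}{\mathrm{OPT}_{\mathcal F}(X_\omega)}\right]=O\!\left(\frac{\log\log m}{M(\log m)^2}\right)=O(\rho(d)). \tag{8}$$

Averaging over the coins extends (8) to randomized algorithms, as in Yao's principle [13]. For every $N$, some list $X_\omega$ thus has ratio $O(\rho(d))$, and the optimum of this list tends to infinity with $N$. We have proved the following.

**Theorem 5.5** *For every sufficiently large $d$, there is a rule $\mathcal F$ such that every randomized on-line algorithm $A$, even one designed for $\mathcal F$, has $R_A(\mathcal F)=O(\rho(d))$.* ■

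## 6 Off-line Results

Off-line, it is enough to dedicate every item to one coordinate, as in [1]. We choose this assignment by the convex program of Eisenberg and Gale [7].

**Theorem 6.1** *Every list $X$ has a partition with at least $\mathrm{OPT}_{\mathcal F}(X)/(2d)-(d+1)/2$ accepted bins under every rule $\mathcal F$. The factor $1/(2d)$ cannot be replaced by one larger than $1/d$, whatever additive term depending on $d$ is allowed.*

**Proof.** We may assume that some item is non-zero. Assign the $n$ items fractionally to the coordinates with $D_i(X)>0$, using variables $z_{ti}\ge0$ with $\sum_iz_{ti}=1$. Put $f_i=\sum_tz_{ti}x^t_i$, and maximize $\sum_i\ln f_i$. If another assignment has values $f_i'$, then differentiating in its direction gives
$$\sum_if_i'/f_i\le d. \tag{9}$$

The assignments with the optimal values $f_i$ form a polytope. A vertex of it has at most $n+d$ positive variables, and hence splits at most $d$ items. Put these items into an arbitrary bin. For each $i$, apply the greedy algorithm to the $i$-th components of the items wholly assigned to $i$, and put the closed sets into the bins $1,2,\dots$. Coordinate $i$ is then covered in an initial segment of more than $(f_i-d-1)/2$ bins.

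Consider a rule with positive optimum. Set $f_i=0$ if $D_i(X)=0$, and put $f^*=\max_{S\in\mathcal F}\min_{i\in S}f_i$. More than $(f^*-d-1)/2$ bins are accepted. Every optimal bin covers some coordinate with $0<f_i\le f^*$. Assigning all items of the bin to this coordinate and applying (9) gives $\mathrm{OPT}_{\mathcal F}(X)/f^*\le d$. The first statement follows.

For the second statement, we use a list like the one in Section 5 of [1]. It consists of $Nq^d$ copies of $(q^{-1},\dots,q^{-d})$, for an integer $q\ge2$. The rule that requires only coordinate $i$ has optimum $Nq^{d-i}$. If $a_i$ bins of a partition cover coordinate $i$, then counting items gives $\sum_ia_iq^i\le\frac q{q-1}Nq^d$. So some $i$ has $a_i/(Nq^{d-i})\le q/((q-1)d)$. Now let $q$ and $N$ grow. ■

## 7 Discussion

We have determined, up to a constant factor, the randomized on-line ratio of the hardest monotone rule. The result is asymptotic, and we made no attempt to obtain good constants or a small threshold $k_0(d)$. Three questions remain.

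(Q1) The rule in Section 5 is tailored to the adversary. Can the ratio be $o(1/d)$ for a rule given by a monotone formula in which every coordinate occurs once?

(Q2) Is there a combinatorial parameter of an individual rule that determines its on-line ratio up to a constant factor?

(Q3) What is the best factor in Theorem 6.1? It lies between $1/(2d)$ and $1/d$.
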